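\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\PR}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\true}{S^\star}
\newcommand{\ve}{\varepsilon}
\newcommand{\mch}{m_{\mathrm{ch}}}
\newcommand{\mla}{m_{\mathrm{la}}}
\newcommand{\Sum}{\operatorname{Sum}}
\newcommand{\Vote}{\operatorname{Vote}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal censoring patterns for recovering planted sub-structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
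We study exact recovery of a planted dense subgraph or Gaussian submatrix of size $K$, with $\sqrt n\le K=o(n)$, from $o(n^2)$ pairs that are chosen in advance. Let $\chi$ be the standardized mean shift of a planted entry and let $\lambda=K^2\chi^2/n$. We assume that $\chi$ is bounded and, for graphs, that the log-likelihood ratio of an entry is bounded. We find an explicit $m^\star$ such that no pattern of $(1-\ve)m^\star$ pairs permits exact recovery, while for $\lambda\ge(2+\ve)\log(n/K)$ a suitable pattern of $(1+\ve)m^\star$ pairs permits it in time $O(m^\star)$. For fixed edge probabilities this covers all sublinear $K\ge C\sqrt{n\log n}$. In this range the computational gap of uniformly random censoring disappears, even in the leading constant.

For $K=n^{\theta+o(1)}$ with $1/2<\theta<1$ and independent vertex labels, the constant $2$ is sharp in the low-degree framework. Below it we find the exponent of the number of pairs above which a linear-time algorithm succeeds, and below which low-degree polynomials fail on every pattern. This exponent exceeds that of $m^\star$. Finally, for fixed edge probabilities and $K\gg n^{2/3}$, a spectral algorithm without clean-up needs at most $(2+\ve)m^\star$ pairs, and it is optimal when the two probabilities are far apart.
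\end{abstract}
\maketitle

\section{Introduction}
In the planted dense subgraph and submatrix localization problems, a hidden set $\true$ of $K$ out of $n$ vertices changes the distribution of the pairs inside it, and the task is to find $\true$. Dhara, Gaudio, Mossel and Sandon~\cite{DGMS} introduced a censored version of the first problem, in which every pair is revealed independently with the same probability. For $K=\Theta(n)$ they found how many revealed pairs exact recovery requires, and they showed that a spectral algorithm needs no more. They left open what happens for sublinear $K$ and for more general censoring.

Sublinear communities are harder. With all pairs observed, semidefinite programming ceases to be optimal at $K=\Theta(n/\log n)$~\cite{HWXsdp}, and message passing does so at the same order~\cite{HWXmp}. For polynomially smaller $K$, low-degree polynomials fail far above the information-theoretic threshold~\cite{SW}. Uniform censoring inherits this gap: up to factors $n^{o(1)}$, low-degree polynomials need $n/K$ times more revealed pairs than exhaustive search (Proposition~\ref{prop:uniform} and Remark~\ref{rem:mle}).

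However, pairs are often censored because measuring them is expensive, and then the experimenter decides which ones to measure. This leads to the questions of this paper.
\begin{quote}
\emph{Over all censoring patterns, how few pairs suffice to recover a sublinear community exactly? Does an efficient algorithm need more?}
\end{quote}

\noindent{\bf Our Contributions.} Let $\lambda$ be the signal-to-noise ratio of the fully observed matrix, so that $\lambda=1$ is its spectral threshold. We prove the following for the models of Definition~\ref{def:model}, under assumption~\eqref{eq:standing}.
\begin{enumerate}
\item For $\lambda\ge(2+\ve)\log(n/K)$ we determine the minimum number $m^\star$ of revealed pairs, with its leading constant, and we attain it in linear time (Theorems~\ref{thm:imp} and~\ref{thm:main}). The optimum is attained by one of two quite different patterns, depending on how informative a single entry is.
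\item For $K=n^{\theta+o(1)}$ with $1/2<\theta<1$, a polynomial gap opens when $\lambda/\log(n/K)$ drops below $2$. We find its exponent, by an algorithm and a matching low-degree lower bound that holds for every pattern (Theorem~\ref{thm:gap}).
\item For fixed edge probabilities and $K\gg n^{2/3}$, one eigenvector of a signed adjacency matrix recovers $\true$ from at most $(2+\ve)m^\star$ pairs. For well separated probabilities it needs only $(1+\ve)m^\star$ (Theorem~\ref{thm:spec}).
\end{enumerate}

The closest earlier work concerns edge queries. R\'acz and Schiffer~\cite{RS} found the adaptive query complexity of planted clique up to logarithmic factors, with unlimited computation. Detection of other subgraphs is treated in~\cite{HMP,Hul}. Mardia, Asi and Chandrasekher~\cite{MAC} recover cliques of size $K\ge C\sqrt{n\log n}$ in time $\widetilde O(n^2/K)$ from the degrees of a few vertices, and faster by using adaptivity. Their first bound has the order of $m^\star$, up to logarithmic factors. They also filter by degree to handle smaller cliques, and they ask whether there is a threshold phenomenon at size $\sqrt{n\log n}$. Mardia, Verchand and Wein~\cite{MVW} found the low-degree query exponent for \emph{detecting} a clique of size $n^{1/2+\delta}$ over all non-adaptive patterns. These works do not give leading constants for exact recovery, or computational lower bounds at the scale $\lambda=\Theta(\log n)$. Theorems~\ref{thm:main} and~\ref{thm:gap} exhibit a threshold of the kind asked about in~\cite{MAC}, for weak signals and non-adaptive patterns. Cliques themselves are outside our assumptions.

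\subsection{Model description and objective}
Fix a constant $C_0>1$.

\begin{definition}[Planted model with a censoring pattern]\label{def:model}
Let $\true$ be a uniformly random $K$-subset of $[n]$, with indicator vector $x$. Given $\true$, the entries $A_{ij}=A_{ji}$, $i<j$, are independent, with law $P$ if $x_ix_j=1$ and law $Q$ otherwise. We consider two cases.
\begin{itemize}
\item \emph{Planted dense subgraph} (PDS): $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$, where $0<q<p\le\min\{C_0q,\,1-1/C_0\}$. Put $\chi=(p-q)/\sqrt{q(1-q)}$.
\item \emph{Submatrix localization} (SL): $P=N(\mu,1)$ and $Q=N(0,1)$, where $0<\mu\le C_0$. Put $\chi=\mu$.
\end{itemize}
A \emph{pattern} is a graph $H$ on $[n]$, chosen independently of $(\true,A)$. The entries $(A_e)_{e\in H}$ are revealed and all others are censored. We write $|H|$ for the number of revealed pairs.
\end{definition}

The parameters are known and may depend on $n$. For fixed $p<q$, exchange present and absent edges. We put
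\[
\rho=\frac Kn,\qquad L=\log\frac nK,\qquad \lambda=\frac{K^2\chi^2}{n},
\]
and we assume throughout that
\begin{equation}\label{eq:standing}
\sqrt n\le K=o(n),\qquad K\chi^2/\log n\to\infty .
\end{equation}
The second condition is equivalent to $m^\star=o(n^2)$, with $m^\star$ as defined below. As is customary, low-degree bounds are stated for the \emph{independent prior}, in which the $x_i$ are independent $\mathrm{Bern}(\rho)$ variables.

\smallskip
\noindent{\bf Objective.} We seek a pattern with as few pairs as possible, together with an estimator $\hat S$ based on the revealed entries, such that $\PR(\hat S=\true)\to1$.

\subsection{Main results}
\subsubsection*{The optimal number of pairs.}
For $t\in[0,1]$ let
\[
D_t=1-\int dP^t\,dQ^{1-t},\qquad I_t=-\log(1-D_t),\qquad g(t)=(1-t)\log n+t\log K .
\]
The maximum of $D_t$ is the Chernoff--Hellinger divergence $\Delta_+$ of~\cite{AS}, which governs the threshold in~\cite{DGMS}. Define
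\begin{equation}\label{eq:mstar}
\mch=\frac{n^2}{K}\min_{0<t<1}\frac{g(t)}{2D_t},\qquad
\mla=\frac{n^2}{K}\min_{0<t<1}\frac{g(t)}{I_t},\qquad
m^\star=\min\{\mch,\mla\}.
\end{equation}
All three have order $n^2\log n/(K\chi^2)$, by Lemma~\ref{lem:basic}.

\begin{theorem}\label{thm:imp}
Assume \eqref{eq:standing} and fix $\ve>0$. For all patterns with $|H|\le(1-\ve)m^\star$ and all estimators, $\PR(\hat S=\true)\to0$.
\end{theorem}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}, fix $\ve>0$, and suppose that $\lambda\ge(2+\ve)\log(n/K)$. There are a pattern with $|H|\le(1+\ve)m^\star$ and an algorithm using $O(m^\star)$ arithmetic operations such that $\PR(\hat S=\true)\to1$. This also holds under the independent prior.
\end{theorem}

Since $L\le\frac12\log n$, we obtain the following for the edge probabilities of the censored model in~\cite{DGMS}.

\begin{corollary}
Fix distinct $p,q\in(0,1)$ and $\ve>0$, and suppose that
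\[
(1+\ve)\frac{\sqrt{q(1-q)\,n\log n}}{|p-q|}\le K=o(n).
\]
Then the number of pairs needed for exact recovery is $(1+o(1))m^\star$, both for unrestricted estimators and for algorithms that run in time linear in the number of revealed pairs.
\end{corollary}

The value $\mch$ is the cost of a \emph{chain}, in which the vertices form blocks and random pairs are revealed between consecutive blocks. The value $\mla$ is the cost of a \emph{landmark} pattern, in which a small set of vertices is joined to all others. The chain is better if $\Delta_+\le0.79$, because then $I_t<2D_t$ for $0<t<1$. Landmarks are better if $I_{1/2}\ge3$, because $g(1/2)\le\frac32\log K$ and $g(t)/(2D_t)>\frac12\log K$. Since $I_t\ge D_t$, we always have $\mla\le2m^\star$. For SL with $\mu\to0$,
\[
m^\star=(1+o(1))\frac{n^2}{K\mu^2}\Big(\sqrt{\log n}+\sqrt{\log K}\Big)^2 .
\]

\subsubsection*{Below the threshold.}
We say that \emph{degree $d$ fails} if, under the independent prior, all polynomials $f_1,\dots,f_n$ of degree at most $d$ in the revealed entries satisfy
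\[
\sum_{i=1}^n\E(f_i-x_i)^2\ge(1-o(1))K .
\]
This is asymptotically the error of the zero estimator. The coefficients may depend on $H$. Such bounds are standard evidence of computational hardness~\cite{SW}, but they do not exclude all polynomial-time algorithms. For $0<\tau\le2$ let
\begin{equation}\label{eq:phi}
\varphi(\tau)=\min_{0\le s\le1}\Big\{1-s+\frac{\tau s(1+s)}2\Big\}
=\begin{cases}\tau,&\tau\le2/3,\\[2pt] 1-\dfrac{(2-\tau)^2}{8\tau},&2/3\le\tau\le2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:gap}
Consider PDS or SL with $K=n^{\theta+o(1)}$ and $\lambda=(\tau+o(1))\log(n/K)$, where $\theta\in(1/2,1)$ and $\tau\in(0,2)$ are fixed. Fix $\ve>0$.
\begin{enumerate}
\item There is a pattern with $|H|\le n^{2+\ve}\rho^{\varphi(\tau)}$ on which an algorithm using $O(|H|)$ operations achieves $\PR(\hat S=\true)\to1$, under either prior.
\item There is $\delta=\delta(\ve,\theta)>0$ such that degree $n^\delta$ fails for every pattern with $|H|\le n^{2-\ve}\rho^{\varphi(\tau)}$.
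\end{enumerate}
\end{theorem}

In this regime $m^\star=\Theta(n^2\rho)$, and $O(m^\star)$ pairs suffice for exhaustive search by Remark~\ref{rem:mle}. The gap is therefore a factor $(n/K)^{1-\varphi(\tau)+o(1)}$. It is polynomial for every $\tau<2$, whereas for $\tau>2$ Theorem~\ref{thm:main} makes it $1+o(1)$.

For comparison we record what happens under uniform censoring. This is a direct variant of the bound in~\cite{SW}.

\begin{proposition}\label{prop:uniform}
In PDS, assume \eqref{eq:standing} and reveal each pair independently with probability $\alpha$. If $\alpha\lambda\le n^{-\ve}$ for a fixed $\ve>0$, then degree $n^{\ve/7}$ fails.
\end{proposition}

Thus low-degree polynomials need $n^{3-o(1)}/(K^2\chi^2)$ uniformly random pairs. For example, if $p,q$ are fixed and $K=n^{0.6}$, they need $n^{1.8-o(1)}$ such pairs, while $m^\star=\Theta(n^{1.4}\log n)$.

\begin{remark}\label{rem:mle}
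Under uniform censoring, maximum likelihood succeeds with $O(m^\star)$ pairs; see~\cite{HWXinfo} for sharp conditions. Indeed, there are at most $n^{2j}$ sets $S$ of size $K$ with $|S\setminus\true|=j$. Each changes the law of at least $j(K-1)$ pairs. By the Bhattacharyya bound, it is at least as likely as $\true$ with probability at most $\exp(-\alpha D_{1/2}\,j(K-1))$. So $\alpha=3\log n/((K-1)D_{1/2})$ suffices.
\end{remark}

\subsubsection*{Spectral recovery.}
\begin{theorem}\label{thm:spec}
Consider PDS with fixed $0<q<p<1$, and suppose that $K/n^{2/3}\to\infty$ and $K=o(n)$. For every fixed $\ve>0$, the spectral Algorithm~\ref{alg:spec} uses $(1+\ve+o(1))\mla$ pairs and satisfies $\PR(\hat S=\true)\to1$.
\end{theorem}

In particular, if $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le e^{-3}$, then a spectral algorithm without clean-up is optimal among all patterns and all estimators in this range of $K$.

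\subsection{Proof ideas}
Exact recovery requires a test for each vertex with false positive probability $o(1/n)$ and false negative probability $o(1/K)$, as in~\cite{HWXinfo}. This is the origin of $g(t)$. A pair between two ordinary vertices serves both endpoints. However, the number of community members that a vertex meets through such pairs fluctuates, which lowers the exponent per member from $I_t$ to $D_t$. A pair containing a landmark serves only one endpoint, but the number of community members among the landmarks is concentrated. Theorem~\ref{thm:imp} shows that no pattern beats the better of these two options.

To attain $\mch$ we pass approximate labels along the chain in both directions. Half of the pairs at a vertex are enough to label it approximately, and the two halves together label it exactly. This is an instance of spatial coupling, an idea from coding theory~\cite{KRU} that has been used for rank-one matrix estimation~\cite{Barbier} and optimal group testing~\cite{CGHL}. Labels are propagated in a similar way in~\cite{CKST,GNW}. The chain is started by degree counting~\cite{Kuc,MAC}. Reading the degrees of all the vertices needed to start it would cost a constant fraction of $m^\star$. We therefore read far fewer degrees and amplify the result in two steps.

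The main difficulty in Theorem~\ref{thm:gap}(2) is the range $\tau>2/3$. The cumulant bound of Schramm and Wein~\cite{SW} assigns a weight of about $e^\lambda$ to the stars around a vertex of high degree in $H$. This weight is dominated by rare rows whose likelihood ratio exceeds $1/\rho$, and it is too large. We split each such row into two conditionally independent rows, in the spirit of the cloning maps used in reductions~\cite{BBH}. The first depends only on the label of the vertex, and we give it to the estimator for free. The second is centered, so its stars vanish. The first row then enters the bound only through a posterior probability. As this is at most one, it supplies the missing truncation.

\subsection{Discussion and future work}
\begin{enumerate}
\item In Theorem~\ref{thm:gap} the signal $\chi$ is polynomially small. For fixed $p,q$ the same window is $K=\Theta(\sqrt{n\log n})$, and there we do not claim that the constant $2$ is best possible. We also do not determine the sharp information-theoretic constant when $\lambda\le2\log(n/K)$.
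\item Can a spectral algorithm attain $\mch$ when $\mch<\mla$?
\item Our patterns are independent of the data. Censoring that depends on the edge statuses is a different reading of the question in~\cite{DGMS}, which we do not address.
\end{enumerate}

\noindent{\bf Organization.} Section~\ref{sec:algs} describes the patterns and algorithms. Section~\ref{sec:vote} proves Theorems~\ref{thm:main} and~\ref{thm:gap}(1), Section~\ref{sec:spec} proves Theorem~\ref{thm:spec}, and Section~\ref{sec:imp} proves Theorem~\ref{thm:imp}. The low-degree bounds are in Section~\ref{sec:low}.

\smallskip
\noindent{\bf Notation.} Logarithms are natural, and ``whp'' means with probability $1-o(1)$. The positive constants $c,C$ may change from line to line. We write
\[
\xi_e=\frac{A_e-\E_QA_e}{\sqrt{\Var_QA_e}},\qquad \ell_e=\log\frac{dP}{dQ}(A_e),\qquad \psi(t)=\log\E_Qe^{t\ell}.
\]
Thus $\E_P\xi=\chi$, $I_t=-\psi(t)$, $g(t)=\log n-tL$ and $\lambda=n\rho^2\chi^2$. The neighborhood of $v$ in $H$ is $\partial v$. Norms are Euclidean for vectors and spectral for matrices.

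\section{Main Algorithms}\label{sec:algs}
For disjoint vertex sets $V,W$ and $a>0$, define
\begin{align*}
\Sum(V;W,a)&=\Big\{v\in V:\sum_{w\in W}\xi_{vw}\ge\chi a/2\Big\},\\
\Vote(V;W)&=\Big\{v\in V:\sum_{w\in W\cap\partial v}\ell_{vw}\ge L\Big\}.
\end{align*}
In every algorithm below, the revealed pairs are fixed before any entry is seen.

\subsection{Recovery from the optimal number of pairs}
Let
\[
h=\lceil(1+\ve)m^\star/n\rceil,\qquad \omega=\min\big\{\log\log n,\ \rho^{-1/2},\ (K\chi^2/\log n)^{1/2}\big\}\to\infty .
\]
Partition $[n]$ into sets $T_0,U,T,B$ with $|T_0|=\lceil\omega/(\rho\chi^2)\rceil$, $|U|=\lceil n/\omega\rceil$ and $|T|=h$. Since $h=\Theta(\log n/(\rho\chi^2))$, we have $|T_0|=o(h)$, $h=O(n/\omega^2)$ and $n-|B|=O(n/\omega)$. Fix $\zeta\in(0,1)$ with $(1-\zeta)^2(2+\ve)>2$.

\begin{algo}[Labeling the landmarks]\label{alg:seed}
The revealed pairs are $T_0\times(U\cup B)$ and $T\times U$.
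\begin{enumerate}
\item Let $\hat T_0=\{v\in T_0:\rho\chi\sum_{w\in B}\xi_{vw}\ge(1-\zeta)\lambda\}$.
\item Let $\hat U=\Sum(U;\hat T_0,\rho|T_0|/2)$.
\item Return $\hat T=\Sum(T;\hat U,\rho|U|/2)$.
\end{enumerate}
\end{algo}

\begin{algo}[Exact recovery]\label{alg:main}
Obtain $\hat T$ from Algorithm~\ref{alg:seed}.
\begin{enumerate}
\item If $\mla\le\mch$, reveal $T\times B$ and let $\hat B=\Vote(B;\hat T)$.
\item Otherwise split $B$ into $r=\lceil1/\ve\rceil+1$ nearly equal blocks $B_1,\dots,B_r$. Reveal $T\times(B_1\cup B_r)$, and reveal each pair in $B_j\times B_{j+1}$, $1\le j<r$, independently with probability $hr/n$. Put $F_0=G_{r+1}=\hat T$ and compute
\[
F_j=\Vote(B_j;F_{j-1}),\qquad G_j=\Vote(B_j;G_{j+1}),\qquad \hat B=\bigcup_{j=1}^r\Vote(B_j;F_{j-1}\cup G_{j+1}).
\]
\item For a fixed $V\subset B$ of size $\lceil\sqrt\omega\,h\rceil$, reveal $V\times([n]\setminus B)$. Return
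\[
\hat S=\hat B\cup\Sum([n]\setminus B;\ \hat B\cap V,\ \rho|V|/2).
\]
\end{enumerate}
\end{algo}

\subsection{Recovery below the threshold}
In the setting of Theorem~\ref{thm:gap}(1) we may assume $\ve<(1-\theta)\varphi(\tau)$. Choose $\gamma\in(0,1)$ so that $\tau'=\gamma\tau$ satisfies $\varphi(\tau)-\varphi(\tau')\le\ve/2$. Let $s=\min\{1,1/\tau'-1/2\}$, which is the minimizer in \eqref{eq:phi} at $\tau'$.

\begin{algo}[Recovery by filtering]\label{alg:filter}
Partition $[n]$ into $T,B,U$ with $|T|=h=\lfloor n^{1+\ve}\rho^{\varphi(\tau)}\rfloor$ and $|B|=\lceil\gamma n\rceil$. The revealed pairs are $T\times(B\cup U)$.
\begin{enumerate}
\item Let $T'=\{v\in T:\rho\chi\sum_{w\in B}\xi_{vw}\ge(1+s)\tau'L\}$.
\item Let $\hat U=\Sum(U;T',a)$, where $a=h\rho^{1+\tau's^2/2}n^{-\ve/12}$.
\item Let $\hat T=\Sum(T;\hat U,\rho|U|/2)$ and $\hat B=\Sum(B;\hat T,\rho h/2)$. Return $\hat U\cup\hat T\cup\hat B$.
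\end{enumerate}
\end{algo}

\subsection{Spectral recovery}
\begin{algo}[Spectral recovery from landmarks]\label{alg:spec}
Partition $[n]$ into $T,B$ with $|T|=h=\lceil(1+\ve)\mla/n\rceil$. The revealed pairs are $T\times B$.
\begin{enumerate}
\item Form the signed adjacency matrix with entries $\xi_e$ on revealed pairs and $0$ elsewhere. Compute its top eigenvector $z$, scaled so that its restriction to $T$ is a unit vector whose entry of largest modulus is positive.
\item Let $\hat T=\{w\in T:z_w\ge1/(2\sqrt{\rho h})\}$.
\item Return $\hat T$ together with the $K-|\hat T|$ vertices of $B$ on which $z$ is largest.
\end{enumerate}
\end{algo}

\section{Analyzing the voting algorithms}\label{sec:vote}
We use the following estimates, which are proved at the end of the section.

\begin{lemma}\label{lem:basic}
In both models the following hold, with constants depending only on $C_0$. Parts (b) and (c) are conditional on $\true$.
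\begin{enumerate}
\item[(a)] On $[-1,2]$ we have $c\chi^2\le\psi''\le C\chi^2$ and $|\psi|,|\psi'|\le C\chi^2$. Both $I_t$ and $D_t$ are $\Theta(t(1-t)\chi^2)$ on $[0,1]$.
\item[(b)] If $W$ is a fixed set with $|W\cap\true|\ge a$ and $|W|\le b$, then $\Sum(V;W,a)$ misclassifies each vertex with probability at most $\exp(-c\chi^2a^2/b)$.
\item[(c)] Suppose $|W|=(\gamma+o(1))n$ and $|W\cap\true|=(\gamma+o(1))K$. For $v\notin W$ let $Z=\rho\chi\sum_{w\in W}\xi_{vw}$. Then for each fixed real $u$,
\[
\log\E e^{uZ}=\gamma\lambda(ux_v+u^2/2)+o(\lambda).
\]
\end{enumerate}
\end{lemma}

Each algorithm fixes a bounded number of vertex sets $W$ in advance, all with $\rho|W|\to\infty$. Under either prior, whp they all satisfy $|W\cap\true|=(1+o(1))\rho|W|$. In this section and the next we condition on such an $\true$. Disjoint sets of pairs then carry independent data.

Call $\hat W\subset W$ \emph{accurate} if $|\hat W\triangle(W\cap\true)|=o(\rho|W|)$. By Markov's inequality, a rule with false positive probability $o(\rho)$ and false negative probability $o(1)$ has accurate output whp.

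\begin{lemma}\label{lem:seed}
If $\lambda\ge(2+\ve)L$, then the output $\hat T$ of Algorithm~\ref{alg:seed} is accurate whp.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t$ attain the minimum that defines $m^\star$. Since $g(t)\ge\frac12\log n$,
\begin{equation}\label{eq:budget}
\rho hI_t\ge g(t)+\tfrac\ve2\log n\ \text{ in Step 1},\qquad 2\rho hD_t\ge g(t)+\tfrac\ve2\log n\ \text{ in Step 2}.
\end{equation}

Consider one vote. Let $\hat W$ be an accurate subset of $W$, and reveal the pairs from $v$ to $W$ independently with probability $\alpha$, where $\alpha|W|=(1+o(1))h$. Suppose that $\hat W$ is independent of which of these pairs are revealed and of their values. Condition on $\hat W$ and put $Z=\sum_{w\in\hat W\cap\partial v}\ell_{vw}$. Then
\begin{align*}
\E e^{tZ}&=(1-\alpha D_t)^{|\hat W|}&&\text{if }v\notin\true,\\
\E e^{(t-1)Z}&=(1-\alpha D_t)^{|\hat W\cap\true|}\big(1+\alpha(e^{\psi(t-1)}-1)\big)^{|\hat W\setminus\true|}&&\text{if }v\in\true.
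\end{align*}
We have $\rho h\chi^2=O(\log n)$. By accuracy and Lemma~\ref{lem:basic}(a), both expressions are therefore at most $e^{-J}$ with $J=\rho hD_t-o(\log n)$. If $\alpha=1$ we may take $J=\rho hI_t-o(\log n)$. If two sets vote through independent pairs, their exponents add. Markov's inequality at the threshold $L$ gives
\begin{equation}\label{eq:errors}
\PR(\text{false positive})\le\rho\,e^{(1-t)L-J},\qquad \PR(\text{false negative})\le e^{(1-t)L-J}.
\end{equation}
Moreover,
\[
(1-t)L-g(t)=-\log K,\qquad (1-t)L-\tfrac12g(t)\le L-\tfrac12\log n\le0 .
\]
Hence a vote with $J\ge g(t)+c\log n$ makes no error whp, and a vote with $J\ge\frac12g(t)+c\log n$ is accurate whp.

In Step 1, Lemma~\ref{lem:seed} and \eqref{eq:budget} now give $\hat B=B\cap\true$ whp.

In Step 2, put $B_0=B_{r+1}=T$ and call $B_j\times B_{j+1}$ link $j$. The links are disjoint from each other and from the pairs read by Algorithm~\ref{alg:seed}. Apart from $\hat T$, the set $F_{j-1}$ depends only on links $0,\dots,j-2$, and $G_{j+1}$ depends only on links $j+1,\dots,r$. The votes for $B_j$ use links $j-1$ and $j$, so the required independence holds. By \eqref{eq:budget} and induction, all $F_j$ and $G_j$ are accurate whp. The two-sided votes have $J=2\rho hD_t-o(\log n)$, so again $\hat B=B\cap\true$ whp.

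On this event Step 3 coincides with the sum test based on the fixed set $V\cap\true$. By Lemma~\ref{lem:basic}(b), that test errs on some vertex with probability at most $n\exp(-c\sqrt\omega\log n)=o(1)$.

It remains to count pairs. Algorithm~\ref{alg:seed} and Step 3 reveal $o(nh)$ pairs. Step 1 reveals at most $nh$ pairs, and Step 2 whp reveals at most $(1+1/r+o(1))nh$. So whp $|H|\le((1+\ve)^2+o(1))m^\star$. By averaging, some deterministic choice of the links has this size and error probability $o(1)$. Each revealed entry is used a bounded number of times. Running the argument with a smaller $\ve$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
The three steps read disjoint sets of pairs, so we may analyze each conditionally on the previous ones. By Lemma~\ref{lem:basic}(c) with $u=1-\zeta$ and $u=-\zeta$, the false positive and false negative probabilities in Step 1 are at most
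\[
e^{-(1-\zeta)^2\lambda/2+o(\lambda)}=o(\rho)\qquad\text{and}\qquad e^{-\zeta^2\lambda/2+o(\lambda)}=o(1).
\]
So $\hat T_0$ is accurate whp. By Lemma~\ref{lem:basic}(b) with $b=2\rho|T_0|$, Step 2 misclassifies each vertex with probability at most $e^{-c\omega}$. Hence whp
\[
|\hat U\cap\true|\ge\rho|U|/2,\qquad |\hat U|\le(2\rho+e^{-c\omega/2})|U|.
\]
By Lemma~\ref{lem:basic}(b) again, Step 3 misclassifies each vertex with probability at most
\[
\exp\Big(-\frac{c'\lambda}{\omega(2\rho+e^{-c\omega/2})}\Big).
\]
The denominator tends to zero because $\omega\rho\le\sqrt\rho$. Since $\lambda\ge2L$, the probability is $o(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(1)]
We analyze Algorithm~\ref{alg:filter}, which reveals at most $nh$ pairs. By Lemma~\ref{lem:basic}(c), the statistic $Z$ of Step 1 satisfies $L^{-1}\log\E e^{uZ}\to\tau'(ux_v+u^2/2)$ for all real $u$. By the G\"artner--Ellis theorem~\cite[Theorem 2.3.6]{DZ}, $Z/L$ obeys a large deviation principle with speed $L$ and rate $z\mapsto(z-\tau'x_v)^2/(2\tau')$. Thus the vertices of $T$ enter $T'$ independently, with probabilities
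\[
\rho^{\tau's^2/2+o(1)}\quad(v\in\true),\qquad \rho^{\tau'(1+s)^2/2+o(1)}\quad(v\notin\true).
\]
Put $b=h\rho^{\tau'(1+s)^2/2}n^{\ve/12}$. Since $\tau'(1+2s)/2\le1$, we have $a\le b$ and $\E|T'|=o(b)$. Either $s=1$ or $\tau'(1+2s)/2=1$, and so
\[
\frac{\tau'(1+s)^2}2-\tau's^2=(1-s)\frac{\tau'(1+2s)}2+\frac{\tau's(1+s)}2=\varphi(\tau').
\]
It follows that
\[
\frac{\chi^2a^2}{b}=\lambda\,\frac hn\,\rho^{-\varphi(\tau')}n^{-\ve/4}\ge n^{\ve/4}.
\]
In particular $a\to\infty$, so whp $|T'\cap\true|\ge a$ and $|T'|\le b$. Step 2 reads new pairs, and Lemma~\ref{lem:basic}(b) gives $\hat U=U\cap\true$ whp. The sum tests based on the fixed sets $U\cap\true$ and $T\cap\true$ also make no error whp, because $\chi^2\rho|U|\ge\chi^2\rho h\ge\chi^2a\ge n^{\ve/4}$. Hence Step 3 returns $\true$ whp.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) In SL, $\psi(t)=t(t-1)\chi^2/2$. In PDS, $\ell$ is a bounded, increasing, affine function of $\xi$, with slope
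\[
\sqrt{q(1-q)}\,\log\Big(1+\frac{p-q}{q(1-p)}\Big)=\Theta(\chi).
\]
For $t\in[-1,2]$, the tilted law $e^{t\ell-\psi(t)}Q$ has density bounded above and below with respect to $Q$. So the variance $\psi''(t)$ of $\ell$ under this law is $\Theta(\chi^2)$. The other claims follow from $\psi(0)=\psi(1)=0$ and $\chi=O(1)$.

(b) In PDS we have $\chi|\xi|\le C$ and $\Var_P\xi\le C$. So in both models, under both $P$ and $Q$,
\begin{equation}\label{eq:mgf}
\log\E e^{u(\xi-\E\xi)}\le Cu^2\qquad\text{for }|u|\le\chi .
\end{equation}
The sum in the test has mean $0$ if $v\notin\true$, and mean at least $\chi a$ otherwise. Apply the Chernoff bound with $u=\pm c\chi a/b$.

(c) The mean of $Z$ is $(\gamma+o(1))\lambda x_v$. For $u=O(\rho\chi)$ we have $\log\E_Qe^{u\xi}=(1+o(1))u^2/2$. This is exact in SL, and it follows from $|u\xi|=O(\rho)$ in PDS. By \eqref{eq:mgf}, the $O(K)$ centered terms with law $P$ contribute $O(\rho\lambda)$.
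\end{proof}

\section{Analyzing the spectral algorithm}\label{sec:spec}
Let $M=(\xi_{iw})_{i\in B,w\in T}$, with rows $M_i$ viewed as column vectors. The restriction $v$ of $z$ to $T$ is the top eigenvector of $M^\top M$, and the restriction of $z$ to $B$ is a positive multiple of $Mv$. Put $k=|T\cap\true|=(1+o(1))\rho h=\Theta(\log n)$ and $v^\star=\mathbf 1_{T\cap\true}/\sqrt k$.

\begin{lemma}\label{lem:entry}
Under the assumptions of Theorem~\ref{thm:spec}, whp
\[
\|v-v^\star\|=o(1/\sqrt{\log n}),\qquad \max_{i\in B}|\langle M_i,v-v^\star\rangle|=o(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The first bound gives $\hat T=T\cap\true$. Let $t$ attain the minimum in $\mla$, so that $kI_t\ge g(t)+\frac\ve3\log n$. Put $Z_i=\sum_{w\in T\cap\true}\ell_{iw}$. As in \eqref{eq:errors},
\begin{align*}
\PR\big(Z_i\ge L-\tfrac\ve4\log n\big)&\le n^{-1-\ve/12}&&(i\notin\true),\\
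\PR\big(Z_i\le L+\tfrac\ve4\log n\big)&\le K^{-1}n^{-\ve/12}&&(i\in\true).
\end{align*}
Since $\ell$ is a fixed increasing affine function of $\xi$, whp all entries of $Mv^\star$ on $B\cap\true$ exceed all entries on $B\setminus\true$ by $\Omega(\sqrt{\log n})$. By the second bound, the same holds for $Mv$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
We use the leave-one-out method, as in~\cite{AFWZ}. Write $M=\sigma u^\star v^{\star\top}+E$, where $u^\star$ is the normalized indicator of $B\cap\true$ and $\sigma^2=\chi^2k(K-k)=\Theta(K\log n)$. The entries of $E$ are independent, centered and bounded. Recall that $h=\Theta(n\log n/K)=o(n)$.

For a fixed unit vector $y$, the quantity $\|Ey\|^2$ is a sum of $|B|$ independent subexponential variables. Bernstein's inequality and a $1/4$-net of size $9^h$ give $\|E^\top E-\E E^\top E\|\le C\sqrt{nh}$ whp. The matrix $\E E^\top E-|B|I$ is diagonal with entries $O(K)$. By Markov's inequality, whp $\|E^\top u^\star\|^2\le h\log n$. So $G=M^\top M-|B|I$ satisfies
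\[
\frac{\|G-\sigma^2v^\star v^{\star\top}\|}{\sigma^2}\le C\Big(\frac{n}{K^{3/2}\sqrt{\log n}}+\frac1{\log n}+\frac{\sqrt{n\log n}}K\Big)=o\Big(\frac1{\sqrt{\log n}}\Big).
\]
Since $\|M_i\|^2\le Ch$ and $h/\sigma^2=O(n/K^2)$, the same estimate holds simultaneously for all $G^{(i)}=G-M_iM_i^\top$. Let $v^{(i)}$ be the top unit eigenvector of $G^{(i)}$, oriented towards $v^\star$. By the Davis--Kahan theorem, every $v^{(i)}$ and one of $\pm v$ lie within $o(1/\sqrt{\log n})$ of $v^\star$. The sign rule in Algorithm~\ref{alg:spec} selects that one.

The vector $v^{(i)}$ is independent of $M_i$, and $\|\E M_i\|=O(\sqrt{\log n})$. Hoeffding's inequality and a union bound give, whp for all $i$,
\[
|\langle M_i,v^{(i)}-v^\star\rangle|\le C\sqrt{\log n}\,\|v^{(i)}-v^\star\|=o(1).
\]
In particular $|\langle M_i,v^{(i)}\rangle|=O(\sqrt{\log n})$. The top eigenvalue of $G^{(i)}$ is at distance at least $\sigma^2/2$ from all eigenvalues of $G$ except the first. Expanding $v^{(i)}$ in an eigenbasis of $G$ therefore gives $\|v-v^{(i)}\|\le C\|(G-G^{(i)})v^{(i)}\|/\sigma^2$. Hence
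\[
|\langle M_i,v-v^{(i)}\rangle|\le C\frac{\|M_i\|^2}{\sigma^2}|\langle M_i,v^{(i)}\rangle|=O\Big(\frac{n\sqrt{\log n}}{K^2}\Big)=o(1).\qedhere
\]
\end{proof}

\section{Impossibility of recovery for every pattern}\label{sec:imp}
Since the prior is uniform, maximum likelihood maximizes the probability of exact recovery. To prove Theorem~\ref{thm:imp}, it is therefore enough to show that whp some swap of two vertices strictly increases the likelihood. We may take $H$ to be deterministic. By passing to subsequences, we may also assume that either $\chi\to0$ or $\chi$ is bounded below.

Put $d=m^\star/n$ and $N=\rho d=\Theta(\log n/\chi^2)$. Then $N\to\infty$ and $\log n\ll d\ll n$. By \eqref{eq:mstar},
\begin{equation}\label{eq:Nstar}
N\max\{2D_t,I_t\}\le g(t)\qquad\text{for all }t\in[0,1].
\end{equation}
After renaming $\ve$, suppose that $|H|\le(1-2\ve)m^\star$. Choose a set $T$ of $\lceil\ve d/2\rceil$ vertices and reveal all pairs that meet it. This can only help the estimator, and now $|H|\le(1-\ve)nd$.

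Call a vertex a \emph{hub} if its degree exceeds $\Delta=8d/\ve$. There are at most $\ve n/4$ hubs, and they include $T$. For a non-hub $v$, let $d_1(v)$ and $d_2(v)$ count its hub and non-hub neighbors. The sum of $d_1(v)+d_2(v)/2$ over non-hubs is at most $|H|$. So at most $(1-\ve/2)n$ non-hubs have $d_1+d_2/2>(1-\ve/2)d$, and at least $\ve n/4$ non-hubs do not.

For the latter vertices, round $\rho d_1(v)$ and $\rho d_2(v)$ up to positive multiples of $\ve N/8$. Some $\Omega(n)$ of them share the same rounded values $(a_1,a_2)$, and $a_1+a_2/2\le(1-\ve/4)N$. By \eqref{eq:Nstar},
\begin{equation}\label{eq:poor}
a_1I_t+a_2D_t\le g(t)-\tfrac\ve8\log n\qquad\text{for all }t\in[0,1].
\end{equation}
Let $\gamma>0$ be a small constant, to be chosen last. Keep each of these vertices with probability $\gamma$. Since $\Delta\gg\log n$, the Chernoff bound shows that some outcome is a set $R$ of size $\Omega(n)$ in which every vertex has at most $2\gamma\Delta$ neighbors in $R$. Fix such an $R$, and for $v\in R$ let
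\[
k_v=|\partial v\cap(\true\setminus R)|.
\]

\begin{lemma}\label{lem:count}
There are deterministic $k\le3N$ and $J\ge0$ such that
\begin{equation}\label{eq:kJ}
kI_t+J\le g(t)-\tfrac\ve{10}\log n\qquad\text{for all }t\in[0,1],
\end{equation}
and whp at least $ne^{-J-o(\log n)}$ vertices $v\in R$ have $k_v\le k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
\emph{Choosing candidates.} Whp $|T\cap\true|\ge\ve N/4$, and then $k_v\ge\ve N/4$ for all $v\in R$. Cover $[\ve N/4,k]$ by $O(\log n)$ intervals of length $N/\log n$. By Lemma~\ref{lem:count}, whp there are $j\in[\ve N/4,k]$ and $V\subset R$, both determined by $\true\setminus R$, such that
\[
|V|\ge ne^{-J-o(\log n)},\qquad j\le k_v\le j+N/\log n\quad\text{for all }v\in V.
\]
Taking $t=1$ in \eqref{eq:kJ} shows that $\rho|V|\to\infty$.

Given $\true\setminus R$, the set $\true\cap R$ is uniform among the subsets of $R$ of its size, which is $(1+o(1))\rho|R|$ whp. So whp $|V\cap\true|=(1+o(1))\rho|V|$. Given also the label of $v$, the count $|\partial v\cap\true\cap R|$ is hypergeometric with mean at most $(16+o(1))\gamma N/\ve$. By the inequalities of Chebyshev and Markov, whp there are $V_1\subset V\cap\true$ and $V_0\subset V\setminus\true$ such that $|V_1|\ge\rho|V|/2$, $|V_0|\ge|V|/2$, and
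\begin{equation}\label{eq:inside}
|\partial v\cap\true\cap R|\le24\gamma N/\ve\qquad\text{for all }v\in V_0\cup V_1 .
\end{equation}
Condition on such an $\true$.

\emph{Finding two atypical scores.} The scores $Z_v=\sum_{w\in\partial v\cap(\true\setminus R)}\ell_{vw}$, $v\in V$, are independent. Define
\[
G(t)=j\psi(t)+\log|V|-tL .
\]
By \eqref{eq:kJ}, $G\ge\frac\ve{11}\log n$ on $[0,1]$. By Lemma~\ref{lem:basic}(a), $G''=\Theta(\log n)$ on $[-1,2]$, with constants that do not depend on $\gamma$.

Let $t\in[-1,2]$. If the entries in $Z_v$ are drawn from the tilted law $e^{t\ell-\psi(t)}Q$, then $Z_v$ has mean $j\psi'(t)+O(1)$ and variance $O(\log n)$. So the event
\[
\mathcal E_v(t)=\big\{|Z_v-j\psi'(t)|\le(\log n)^{2/3}\big\}
\]
has tilted probability at least $1/2$. Changing the measure back to $Q$ or $P$ gives, for $i\in\{0,1\}$,
\begin{equation}\label{eq:tilt}
\sum_{v\in V_i}\PR(\mathcal E_v(t))\ge|V_i|\,e^{j\psi(t)+(i-t)j\psi'(t)-o(\log n)}\ge e^{G(t)+(i-t)G'(t)-o(\log n)} .
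\end{equation}
Let $t_*$ minimize $G$ on $[0,1]$. Then $(i-t_*)G'(t_*)\ge0$ for both values of $i$. The function $G(t)+(i-t)G'(t)$ has derivative $(i-t)G''(t)=O(\log n)$. Hence there is a constant $\eta\in(0,1)$, independent of $\gamma$, such that the right side of \eqref{eq:tilt} is at least $n^{\ve/20}$ for $|t-t_*|\le\eta$.

By independence, whp some $v\in V_0$ satisfies $\mathcal E_v(t_*+\eta)$ and some $u\in V_1$ satisfies $\mathcal E_u(t_*-\eta)$. Take the smallest such $u$ and $v$. Since $j\psi''=\Theta(\log n)$, we have $Z_v-Z_u\ge c_1\log n$, with $c_1>0$ independent of $\gamma$.

\emph{Swapping.} Replacing $u$ by $v$ in $\true$ changes the log-likelihood by
\[
Z_v-Z_u+\sum_{w\in(\partial v\cap\true\cap R)\setminus\{u\}}\ell_{vw}-\sum_{w\in\partial u\cap\true\cap R}\ell_{uw}.
\]
The two sums involve distinct pairs inside $R$, which played no role in the choice of $u$ and $v$. By \eqref{eq:inside} they have at most $48\gamma N/\ve$ terms, each with mean and variance $O(\chi^2)$. Their difference therefore has mean $O(\gamma\ve^{-1}\log n)$ and variance $O(\log n)$. For small enough $\gamma$, its modulus is less than $c_1\log n$ whp. The swap then strictly increases the likelihood.
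\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
First suppose that $\chi\to0$. Take $J=0$ and $k=a_1+a_2+N^{2/3}$. Since $I_t-D_t=O(\chi^4)$, the bound \eqref{eq:poor} implies \eqref{eq:kJ}. By Chebyshev's inequality $\PR(k_v>k)=o(1)$, uniformly in $v\in R$. So whp at least half of the vertices of $R$ have $k_v\le k$.

Now suppose that $\chi$ is bounded below, so that $N=\Theta(\log n)$. The function
\[
\Phi(y,t)=(a_1+ya_2)I_t+a_2(1-y+y\log y)-g(t)
\]
is continuous on $[0,1]^2$, convex in $y$ and concave in $t$. For fixed $t$, its minimum is attained at $y=e^{-I_t}$ and equals $a_1I_t+a_2D_t-g(t)$. By \eqref{eq:poor} and the minimax theorem, there is a single $y$ with $\Phi(y,t)\le-\frac\ve8\log n$ for all $t$. Then \eqref{eq:kJ} holds for
\[
k=a_1+ya_2+2N^{2/3},\qquad J=a_2(1-y+y\log y).
\]

Let $S'$ contain each vertex independently with probability $\rho'=\rho(1+K^{-1/3})$. Whp $|S'|\ge K$, so we can couple the two sets in such a way that $\true\subset S'$ whp. Expose $S'$ on the hubs. By the inequalities of Chebyshev and Markov, whp there is $R'\subset R$ with $|R'|\ge|R|/2$ whose vertices have at most $a_1+N^{2/3}$ hub neighbors in $S'$. Condition on such an outcome.

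For $v\in R'$, let $Y_v$ indicate that $v$ has at most $\lceil ya_2\rceil$ non-hub neighbors in $S'$. If $Y_v=1$ and $\true\subset S'$, then $k_v\le k$. Since $\rho\to0$ and $a_2=\Theta(\log n)$, Stirling's formula gives
\[
\E Y_v\ge\PR\big(\mathrm{Bin}(\lfloor a_2/\rho\rfloor,\rho')=\lceil ya_2\rceil\big)=e^{-J-o(\log n)} .
\]
Expand each $Y_v$ in the orthonormal product basis of the non-hub labels. Every label affects at most $\Delta$ of the $Y_v$, so every nonconstant basis function appears in at most $\Delta$ of the expansions. By the Cauchy--Schwarz inequality, $Y=\sum_{v\in R'}Y_v$ satisfies
\[
\Var Y\le\Delta\sum_{v\in R'}\Var Y_v\le\Delta\,\E Y .
\]
Here $\Delta=O(n\log n/K)$, so $\E Y/\Delta\ge Ke^{-J-o(\log n)}$. This tends to infinity by \eqref{eq:kJ} at $t=1$. Hence $Y\ge\E Y/2$ whp.
\end{proof}

\section{Low-degree hardness for every pattern}\label{sec:low}
In this section we use the independent prior. Let $Q_u$ be the law of the standardized entry $\xi$ when its mean is $u$. In SL this is $N(u,1)$. In PDS it corresponds to $A\sim\mathrm{Bern}(q+u\sqrt{q(1-q)})$, and $dQ_u/dQ_0=1+u\xi$.

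We identify a multi-index $\nu=(\nu_e)$ with a multigraph having $|\nu|$ edges. The following is the cumulant bound of Schramm and Wein~\cite{SW}. A proof covering both models is included at the end of the section.

\begin{lemma}\label{lem:SW}
Let $x_o$ and $X=(X_e)$ be bounded random variables. Given them, let the $Y_e\sim Q_{X_e}$ be independent, each with variance at least $\sigma^2>0$. Let $\kappa_\nu$ be the joint cumulant of $x_o$ and of $\nu_e$ copies of each $X_e$. Then every polynomial $f$ of degree at most $d$ satisfies
\[
\E(f(Y)-x_o)^2\ge\E x_o^2-\sum_{|\nu|\le d}\sigma^{-2|\nu|}\kappa_\nu^2 .
\]
In PDS the sum may be restricted to simple graphs $\nu$.
\end{lemma}

\subsection{Splitting the rows of high degree}
Assume the hypotheses of Theorem~\ref{thm:gap}(2). By conditioning, we may take $H$ to be deterministic. Let $\beta=\min\{\ve,2\theta-1\}/4$, so that $\chi^2=n^{1-2\theta+o(1)}\le n^{-\beta}$. Let $T$ be the set of vertices whose degree in $H$ exceeds $n^{1-\beta}$, and let $B=[n]\setminus T$. Then
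\begin{equation}\label{eq:hubs}
|T|\le2n^{1-3\beta}\rho^{\varphi(\tau)} .
\end{equation}
Add to $H$ all pairs that meet $T$. This only enlarges the class of estimators, and the graph induced on $B$ still has maximum degree at most $n^{1-\beta}$.

Fix a small constant $\eta\in(0,1)$. Given $x$, draw independently for all $v\in T$ and $w\in B$
\[
W_{vw}\sim Q_{\rho\chi x_v/(1-\eta)},\qquad Y_{vw}\sim Q_{X_{vw}},\quad\text{where}\quad X_{vw}=\frac\chi\eta\,x_v(x_w-\rho).
\]
For the other pairs $ij\in H$, put $X_{ij}=\chi x_ix_j$ and $Y_{ij}=\xi_{ij}$. In PDS we have $p-q\to0$ and $\rho(p-q)=o(q)$, so all the Bernoulli parameters lie in $[(1-o(1))q,\,q+o(1)]$. Thus these laws exist, and they have variance at least $1/2$ for large $n$.

The original entries can be rebuilt from $W$ and $Y$. In PDS, let $\xi_{vw}$ equal $W_{vw}$ with probability $1-\eta$ and $Y_{vw}$ otherwise, using independent coins. In SL, let
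\[
\xi_{vw}=(1-\eta)W_{vw}+\eta Y_{vw}+\sqrt{2\eta(1-\eta)}\,Z_{vw},
\]
with independent standard normal $Z_{vw}$. In both cases, given $x$, the $\xi_{vw}$ are independent with laws $Q_{\chi x_vx_w}$, as required.

Now condition on $W$ and on the auxiliary coins or normal variables. A polynomial of degree $d$ in the revealed entries becomes a polynomial of degree at most $d$ in $Y$. The law of $Y$ given $x$ is unchanged. The labels remain independent, with means $\pi_i=\PR(x_i=1\mid W)$. For $i\in B$ we have $\pi_i=\rho$. For $v\in T$, the mean $\pi_v$ is a function of the row $(W_{vw})_{w\in B}$, so the $\pi_v$ are independent random variables.

\begin{lemma}\label{lem:post}
If $\eta$ is small enough, then $\E\pi_v^2\le\rho^{2-\varphi(\tau)}n^\beta$ for all $v\in T$ and all large $n$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the likelihood ratio of the row for $x_v=1$ against $x_v=0$, and let $s$ be the minimizer in \eqref{eq:phi}. Then $\pi_v\le\min\{1,2\rho\Lambda\}\le2(\rho\Lambda)^s$. Hence
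\[
\E\pi_v^2=\E[x_v\pi_v]\le2\rho^{1+s}\,\E[\Lambda^{1+s}\mid x_v=0].
\]
For $u=\rho\chi/(1-\eta)$ we have
\[
\log\E_{Q_0}(dQ_u/dQ_0)^{1+s}=(1+o(1))\,s(1+s)u^2/2 .
\]
This is exact in SL, and it follows from Taylor's theorem and $|u\xi|=O(\rho)$ in PDS. The row has at most $n$ entries, and $nu^2=\lambda/(1-\eta)^2$. Therefore
\[
\E\pi_v^2\le\rho^{\,1+s-\tau s(1+s)/(2(1-\eta)^2)-o(1)} .
\]
Apart from the $o(1)$ term, the exponent tends to $2-\varphi(\tau)$ as $\eta\to0$.
\end{proof}

\subsection{Summing the cumulants}
\begin{proof}[Proof of Theorem~\ref{thm:gap}(2)]
Fix a vertex $o\in B$ and apply Lemma~\ref{lem:SW} conditionally, with $\sigma^2=1/2$. We have $\kappa_0=\rho$. A nonempty $\nu$ has $\kappa_\nu=0$ unless both of the following hold.
\begin{enumerate}
\item[(i)] The multigraph $\nu$ is connected and contains $o$.
\item[(ii)] No vertex $w\in B\setminus\{o\}$ has degree one in $\nu$ with its neighbor in $T$.
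\end{enumerate}
Indeed, if (i) fails, the arguments of the cumulant split into two independent families. If (ii) fails, every term of the moment--cumulant formula contains the factor $\E(x_w-\rho)=0$. Call $\nu$ \emph{admissible} if it satisfies (i) and (ii).

Let $|\nu|=k\ge1$. The moment--cumulant formula is a sum over the partitions of the $k+1$ arguments, and the moduli of its coefficients add up to at most $(k+1)^{k+1}$. Take out the constants $\chi$ or $\chi/\eta$ from the $X_e$. The expectation of each block then factors over the vertices, and each factor has modulus at most one. Every vertex $i$ of $\nu$ occurs in some block, where its factor has modulus at most $2\pi_i$. Squaring, and averaging over the independent $\pi_i$, we get
\begin{equation}\label{eq:kappa}
\E\kappa_\nu^2\le(Ck)^{4k}\,w(\nu),\qquad w(\nu)=\chi^{2k}\prod_{i\in V(\nu)}\E\pi_i^2 .
\end{equation}

We build an admissible $\nu$ from $o$ by adding one edge at a time, keeping the multigraph connected. The vertex $o$ has weight $\rho^2$. Each step chooses an existing vertex, in at most $k$ ways, and then a second endpoint. The table bounds the factor that the step contributes to $w(\nu)$, summed over the second endpoint. Its second line uses \eqref{eq:hubs} and Lemma~\ref{lem:post}.
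\[
\begin{array}{cll}
\text{type}&\text{edge}&\text{total factor}\\ \hline
1&\text{between two existing vertices}&k\chi^2\le kn^{-\beta}\\
2&\text{to a new vertex of }T&\chi^2\sum_{v\in T}\E\pi_v^2\le2\lambda n^{-2\beta}\\
3&\text{from }B\text{ to a new vertex of }B&\chi^2\rho^2n^{1-\beta}=\lambda n^{-\beta}\\
4&\text{from }T\text{ to a new vertex of }B&\chi^2\rho^2n=\lambda
\end{array}
\]
By (ii), a vertex created by a step of type 4 is an endpoint of some later edge. That edge is not of type 4, and it serves at most two such vertices. So at least $k/3$ steps have type 1, 2 or 3. There are at most $4^k$ sequences of types, and $\lambda\ge1$. Therefore
\[
\sum_{\nu\text{ admissible},\ |\nu|=k}w(\nu)\le\rho^2(8k^2\lambda)^kn^{-\beta k/3}.
\]
Take $d=n^{\beta/20}$. Since $\lambda=O(\log n)$, it follows from \eqref{eq:kappa} that
\[
\sum_{|\nu|\le d}2^{|\nu|}\,\E\kappa_\nu^2\le\rho^2\sum_{k\ge0}\big(Cd^6\lambda n^{-\beta/3}\big)^k=(1+o(1))\rho^2 .
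\]
Thus $\E(f_o-x_o)^2\ge\rho-(1+o(1))\rho^2$, uniformly in $o\in B$. Summing over the $(1-o(1))n$ vertices of $B$ proves the claim with $\delta=\beta/20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Condition on $H$ and apply Lemma~\ref{lem:SW} with $X_{ij}=\chi x_ix_j$ and $\sigma^2=1/C_0$. Only connected simple graphs containing $o$ contribute beyond $\kappa_0$, and \eqref{eq:kappa} holds with all $\pi_i=\rho$. A simple graph with $k$ edges lies in $H$ with probability $\alpha^k$. After averaging over $H$, a step to a new vertex has total factor at most $\alpha\lambda$. A step between existing vertices has total factor at most $k\alpha\chi^2\le k\alpha\lambda$, since $K\ge\sqrt n$. The expected cumulant sum is therefore at most $\rho^2\sum_{k\ge0}(Cd^6n^{-\ve})^k$, which is $(1+o(1))\rho^2$ for $d=n^{\ve/7}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:SW}]
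For a deterministic vector $u$, let $F(u)$ be the mean of $f$ under $\bigotimes_eQ_{u_e}$. This is a polynomial of degree at most $d$, and it is multilinear in PDS. The moment--cumulant recursion
\[
\E[x_oX^\mu]=\sum_{\nu\le\mu}\binom\mu\nu\kappa_\nu\,\E X^{\mu-\nu},
\]
valid for every multi-index $\mu$, gives by linearity
\[
\E[x_of(Y)]=\E[x_oF(X)]=\sum_{|\nu|\le d}\frac{\kappa_\nu}{\nu!}\,\E[\partial^\nu F(X)].
\]
Given $X$, expand $f$ in Hermite polynomials of $Y-X$ in SL, and in the multilinear monomials $(Y-X)^\nu$ in PDS. In both cases Parseval's identity gives
\[
\E[f(Y)^2\mid X]=\sum_\nu\frac{(\partial^\nu F(X))^2}{\nu!}\prod_e\Var(Y_e\mid X)^{\nu_e}\ge\sum_\nu\frac{\sigma^{2|\nu|}}{\nu!}(\partial^\nu F(X))^2 .
\]
By the inequalities of Jensen and Cauchy--Schwarz, $(\E[x_of])^2\le\Gamma\,\E f^2$, where $\Gamma=\sum_{|\nu|\le d}\sigma^{-2|\nu|}\kappa_\nu^2$. In PDS only simple $\nu$ occur. Hence $\E f^2-2\E[x_of]\ge-\Gamma$, which is the claim.
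\end{proof}

\begin{thebibliography}{99}
\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 48, 2020.
\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
\bibitem{Barbier} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, and L.~Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. In \emph{NeurIPS}, 2016.
\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.
\bibitem{CKST} Y.~Chen, G.~Kamath, C.~Suh, and D.~Tse. Community recovery in graphs with locality. In \emph{ICML}, 2016.
\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick. Optimal group testing. In \emph{COLT}, 2020.
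\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem{DGMS} S.~Dhara, J.~Gaudio, E.~Mossel, and C.~Sandon. Spectral algorithms optimally recover planted sub-structures. arXiv:2203.11847.
\bibitem{GNW} J.~Gaudio, X.~Niu, and E.~Wei. Exact community recovery in the geometric SBM. arXiv:2307.11196.
\bibitem{HWXinfo} B.~Hajek, Y.~Wu, and J.~Xu. Information limits for recovering a hidden community. arXiv:1509.07859.
\bibitem{HWXsdp} B.~Hajek, Y.~Wu, and J.~Xu. Semidefinite programs for exact recovery of a hidden community. arXiv:1602.06410.
\bibitem{HWXmp} B.~Hajek, Y.~Wu, and J.~Xu. Submatrix localization via message passing. arXiv:1510.09219.
\bibitem{Hul} W.~Huleihel. Fundamental limits of query-based subgraph detection. arXiv:2607.17118.
\bibitem{HMP} W.~Huleihel, A.~Mazumdar, and S.~Pal. Random subgraph detection using queries. arXiv:2110.00744.
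\bibitem{Kuc} L.~Ku\v{c}era. Expected complexity of graph partitioning problems. \emph{Discrete Appl. Math.}, 57, 1995.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{MAC} J.~Mardia, H.~Asi, and K.~A. Chandrasekher. Finding planted cliques in sublinear time. arXiv:2004.12002.
\bibitem{MVW} J.~Mardia, K.~A. Verchand, and A.~S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.
\bibitem{RS} M.~Z. R\'acz and B.~Schiffer. Finding a planted clique by adaptive probing. \emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 17, 2020.
\bibitem{SW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022. arXiv:2008.02269.
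\end{thebibliography}

\end{document}
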